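# Maximal Information Divergences Related to Sums of i.i.d. Variables and Infinitely Divisible Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information divergence of a sum of $n$ i.i.d. variables from the family of infinitely divisible laws is maximized over the law of the summands. For summands in $\{0,\dots,m\}$ it is at most $n^{-4/3}$ times a fixed power of $2+\ln mn$, and the exponent $4/3$ is optimal. For such summands, Kolmogorov's uniform approximation theorem therefore holds in total variation with Arak's rate $n^{-2/3}$, up to a factor polylogarithmic in $mn$. For unrestricted real summands the maximum is exactly one nat, for every $n$. The maximal divergence *from* the laws of sums of $n\geqslant2$ i.i.d. variables is also found, for summands in $\mathbb Z$, in $\mathbb R$, and in $\{0,\dots,m\}$ with $m\geqslant3$.

**Keywords:** Information divergence, Convolution power, Binomial family, Infinitely divisible law, Kolmogorov's uniform limit theorem.

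## 1 Introduction

For a probability measure (pm) $P$ and a family $\mathcal E$ of pm's let

$$D(P\|\mathcal E)\triangleq\inf_{Q\in\mathcal E}D(P\|Q),\qquad \Delta(P,\mathcal E)\triangleq\inf_{Q\in\mathcal E}\Delta(P,Q),$$

where $D$ is the information divergence in nats and $\Delta(P,Q)=\sup_E|P(E)-Q(E)|$. Pinsker's inequality reads $2\Delta^2\leqslant D$.

Matúš [12] proved that the maximal divergence from the laws of sums of $n$ binary i.i.d. variables is $(n-1)\ln2$. Extensions to multinomial and other exponential families are in [8, 1]. Here the sums are kept and the summands are no longer binary. The resulting families are not exponential. For real summands, their intersection over $n$ is the family $\mathcal I$ of infinitely divisible laws. It turns out that no pm is farther than one nat from $\mathcal I$.

The family $\mathcal I$ is the classical model for sums of many i.i.d. variables, so the main question is how poorly it can fit such a sum. For the uniform distance between distribution functions this is Kolmogorov's problem [10]. Arak [2, 3] showed that the worst error has order $n^{-2/3}$.

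Less is known for stronger distances. Prokhorov [14] proved convergence in total variation for each fixed discrete law of the summands, without uniformity. Presman [13] obtained the uniform rate $n^{-2/3}$ for binary summands. Zaitsev [19] constructed a law whose convolution powers all stay away from $\mathcal I$ by a positive constant. To my knowledge, the total variation bounds for wider classes of lattice laws have constants depending on the law, or at least polynomially on the number of its atoms; see the survey [4].

The main result, Theorem 3, gives the optimal power of $n$ for all finitely supported summands, both in divergence and in total variation. Its constant is polylogarithmic in $n$ and in the number of values of the sum. In particular, the convergence is uniform over all laws on $\{0,\dots,m\}$ with $m\leqslant\exp(n^a)$, for an absolute $a>0$. It fails for $m=(2n+1)^{6n}$. Proposition 2 gives the sharp form of Zaitsev's theorem.

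## 2 Main results

Convolutions are written as products. The point mass at $x$ is $\delta_x$. For a finite measure $\nu$ let $|\nu|$ be its mass, $\nu^{(j)}$ its image under $x\mapsto jx$, and $\bar\nu\triangleq\nu^{(-1)}$. The compound Poisson law

$$e(\nu)\triangleq e^{-|\nu|}\textstyle\sum_{j\geqslant0}\nu^j/j!$$

and its shifts are infinitely divisible. Let $\mathcal S_n(A)$ consist of the powers $\mu^n$ of the pm's $\mu$ on $A$. The numbers

$$\alpha_n\triangleq(n-1)\ln\tfrac n{n-1},\qquad n\geqslant2,$$

increase to $1$.

The following lemma uses Erdős's antichain argument [6]. Related bounds with the constant $1/e$ are in [7].

**Lemma.** *Let $X_1,\dots,X_n$, $n\geqslant2$, be i.i.d. with values in $(-\infty,\infty]$. If $t$ is real and $\Pr(X_1=t)=0$, then $\Pr(\sum X_i=nt)\leqslant e^{-\alpha_n}$.*

*Proof.* It can be assumed that $p=\Pr(X_1>t)$ is neither 0 nor 1. Generate each $X_i$ from a value above $t$, a value below $t$ and a coin with bias $p$ that selects one of them, all independent. Given the $2n$ values, the coin sequences producing the sum $nt$ form an antichain in $\{0,1\}^n$ that avoids the two constant sequences. By the LYM inequality its probability is at most

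$$\max_{0<j<n}\tbinom nj p^j(1-p)^{n-j}.$$

The $j$-th term is largest at $p=j/n$. These maxima are symmetric in $j$ and decrease towards $j=n/2$, by [12, proof of Proposition 2]. The one for $j=1$ is $e^{-\alpha_n}$. $\square$

**Proposition 1.** *Let $n\geqslant2$. The maximum of $D(P\|\mathcal S_n(\mathbb Z))$ over the pm's on $\mathbb Z$ is $\alpha_n$, attained by every $\delta_j$ with $n\nmid j$. For $m\geqslant3$, the maximum of $D(P\|\mathcal S_n(\{0,\dots,m\}))$ over the pm's on $\{0,\dots,mn\}$ is*

$$(n-1)\ln2+\alpha_n,$$

*attained when $P(1)=P(mn-1)=\frac12$.*

*Proof.* Keeping one term of the binomial expansion gives

$$\big((1-\tfrac1n)\delta_0+\tfrac1nP\big)^n\geqslant e^{-\alpha_n}P.\tag{1}$$

This is the upper bound on $\mathbb Z$. The Lemma with $t=j/n$ shows that $\delta_j$ attains it.

In the bounded case write each $k\in\{0,\dots,mn\}$ as $jm+r(k)$ with $0\leqslant j<n$ and $0\leqslant r(k)\leqslant m$. Let $P'$ be the image of $P$ under $r$, and

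$$\mu=\tfrac{n-1}{2n}(\delta_0+\delta_m)+\tfrac1nP'.$$

The term of $\mu^n$ with one factor $P'$ gives $\mu^n(k)\geqslant 2^{1-n}e^{-\alpha_n}P(k)$.

Conversely, every $\mu$ on $\{0,\dots,m\}$ satisfies

$$\mu^n(1)\,\mu^n(mn-1)=n^2\mu(0)^{n-1}\mu(1)\,\mu(m-1)\,\mu(m)^{n-1}\leqslant\tfrac14\big(\tfrac{n-1}{2n}\big)^{2n-2}.$$

This is the inequality of arithmetic and geometric means, the four letters being distinct. It yields the lower bound for the stated $P$. $\square$

**Proposition 2.** *Every pm $P$ on $\mathbb R$ satisfies, for $k\geqslant2$,*

$$D(P\|\mathcal S_k(\mathbb R))\leqslant\alpha_k,\qquad D(P\|\mathcal I)\leqslant1,\qquad\Delta(P,\mathcal I)\leqslant1-\tfrac1e.$$

*There is a single pm $\mu$ such that $P=\mu^n$ attains the last two bounds for every $n\geqslant1$, and the first one whenever $k\nmid n$.*

*Proof.* The bounds follow from (1) and $e(P)\geqslant P/e$.

The construction uses independent sets, as in the study of measure algebras [15, Chapter 5]. Let $C\subset\mathbb R$ be a compact perfect set, linearly independent over $\mathbb Q$, and let $\mu$ be an atomless pm on $C$. Let $C_j$ be the $\sigma$-compact set of rational combinations of at most $j$ points of $C$, and $C_{-1}=\emptyset$.

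Say that a finite measure has *degree* $j$ if it is carried by countably many translates of $C_j$ and vanishes on every translate of $C_{j-1}$. It has degree $\infty$ if it vanishes on all translates of all $C_j$. Measures of different degrees are mutually singular. Every pm is a sum of parts of degrees $0,1,\dots,\infty$: remove successively the largest part carried by countably many translates of $C_0,C_1,\dots$

Degrees add under convolution. If one degree is infinite, this is Fubini's theorem. Otherwise, after splitting and translating, let $A$ and $B$ have degrees $i$ and $j$ and be carried by $C_i$ and $C_j$. Then $AB$ is carried by $C_{i+j}$.

For $x$ in the rational span of $C$ let $\sigma(x)$ be the set of points of $C$ in its expansion. For $A$-almost every $x$ this set has $i$ elements. It also avoids any prescribed finite set, since the exceptions lie in countably many translates of $C_{i-1}$. The same holds for $B$. Fix $t$ in the span. For $B$-almost every $y$ and then $A$-almost every $x$, the sets $\sigma(x),\sigma(y),\sigma(t)$ are disjoint, so $x+y\notin t+C_{i+j-1}$. Translates by other $t$ miss the span. Thus $AB$ has degree $i+j$.

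In particular, $\mu^n$ has degree $n$. Let $Q=A^k$, and let $d_1,\dots,d_k$ be i.i.d., with $\Pr(d_1=j)$ the mass of the part of $A$ of degree $j$. By singularity there is a set $E$ with $\mu^n(E)=1$ and

$$Q(E)\leqslant\Pr(d_1+\dots+d_k=n).$$

If $k\nmid n$, the Lemma bounds this by $e^{-\alpha_k}$. Hence $D(\mu^n\|Q)\geqslant\alpha_k$ and $\Delta(\mu^n,Q)\geqslant1-e^{-\alpha_k}$. For $Q\in\mathcal I$ let $k\to\infty$. $\square$

Summation alone therefore need not bring a law any closer to $\mathcal I$. A weak bound on the number of values of the sum changes this.

**Theorem 3.** *There is an absolute constant $c$ such that for every finitely supported pm $\mu$ on $\mathbb R$ and every $n\geqslant1$,*

$$D(\mu^n\|\mathcal I)\leqslant L^c\,n^{-4/3},\qquad\Delta(\mu^n,\mathcal I)\leqslant L^c\,n^{-2/3},$$

*where $L\triangleq2+\ln\big(n\,|\mathrm{supp}\,\mu^n|\big)$. For $\mu$ on $\{0,\dots,m\}$ one has $L\leqslant2+\ln\big(n(mn+1)\big)$.*

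*Proof.* Write $a\lesssim b$, or $a=\tilde O(b)$, if the size of $a$ is at most $b$ times an absolute power of $L$. Since $L\geqslant2$, this absorbs absolute constants. Put

$$w\triangleq n^{-1/6}.$$

By Proposition 2 it can be assumed that $n$ exceeds a large absolute power of $L$. Then each of the finitely many quantities below that is $\lesssim w$ is smaller than any absolute constant required. Assume also that $\mu$ is not a point mass.

Let $h(P,Q)\triangleq\|\sqrt P-\sqrt Q\|_2$ be the Hellinger distance. It does not increase under Markov kernels, $h^2$ is jointly convex, and $h^2\leqslant\min\{D,2\Delta\}$.

Step 1 transfers the problem to a lattice of low dimension with Gaussian smoothing. Steps 2–5 solve it there by matching moments, and Step 6 returns to the line.

*Step 1: a Gaussian factor.* Let

$$n_0=\lfloor n/48\rfloor,\qquad K=\lceil5L\rceil,\qquad k=\big\lfloor n_0/(K\lceil2L\rceil)\big\rfloor,$$

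so that $1/k\lesssim1/n$. Put $B=\mu^k$ and $\|x\|\triangleq\Delta(\delta_xB,B)$. The increments of Shannon entropy

$$H(\mu^{j+1})-H(\mu^j)=\textstyle\sum_x\mu(x)\,D(\delta_x\mu^j\|\mu^{j+1})$$

do not increase with $j\geqslant0$, by data processing (cf. [9]). The first $k$ of them add up to $H(B)\leqslant L$. Hence $t(x)=\Delta(\delta_xB,\mu B)$ satisfies $\sum\mu(x)t(x)^2\leqslant L/2k$.

If $x_0$ minimizes $t$ on the support of $\mu$, then $\|x-x_0\|\leqslant2t(x)$ there. After translating $\mu$, assume that $x_0=0$. Then

$$\textstyle\sum_x\mu(x)\|x\|^2\lesssim1/n.\tag{2}$$

Run through the support of $\mu$ in order of increasing $\|x\|$. Keep a point if it is not a combination of the points kept earlier with coefficients $0,\pm1$. Such sets of generators are familiar from [3, 17]. The kept points $\lambda_1,\dots,\lambda_r$ have distinct subset sums. Sums of at most $n$ of them lie in the support of $\mu^n$, so $2^{\min(r,n)}\leqslant e^L$, and thus $r\leqslant2L$. For each $x$ in the support of $\mu$ fix an expansion

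$$x=\textstyle\sum_i\varepsilon_i(x)\lambda_i,\qquad\varepsilon_i(x)\in\{0,\pm1\},$$

in which $\varepsilon_i(x)\neq0$ only if $\|\lambda_i\|\leqslant\|x\|$.

Let $b_i$ be the $i$-th unit vector of $\mathbb R^r$ multiplied by $8L\|\lambda_i\|>0$. Let $\Lambda$ be the lattice with this orthogonal basis, and $\pi:\Lambda\to\mathbb R$ the homomorphism $b_i\mapsto\lambda_i$. The image $\xi$ of $\mu$ under $x\mapsto\sum\varepsilon_i(x)b_i$ satisfies $\pi(\xi)=\mu$. By (2),

$$\textstyle\int|x|^2\,d\xi\lesssim w^6.\tag{3}$$

Let $Z$ have the standard Gaussian law $\mathcal N$ on $\mathbb R^r$, let $\sum J_ib_i$ be the point of $\Lambda$ nearest to $Z$, and let $\Gamma$ be the law of $\sum J_i\lambda_i$. The claim is that, for some pm $W$,

$$h(\mu^{n_0},\Gamma W)\lesssim1/n.\tag{4}$$

Put $\ell_i=\lfloor1/(4\|\lambda_i\|)\rfloor$. As $|J_i|\leqslant2|Z_i|/|b_i|$, the condition $|Z_i|\leqslant L$ implies $|J_i|\leqslant\ell_i$. Let $\gamma_i$ be the law of $J_i\lambda_i$ under this condition, and

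$$B_i(x)=\min_{|j|\leqslant\ell_i}B(x+j\lambda_i).$$

Then $\gamma_iB_i\leqslant B$. Telescoping in both directions along $\lambda_i$ gives $1-|B_i|\leqslant2\ell_i\|\lambda_i\|\leqslant\frac12$. Thus $B$ is a mixture in which a component of weight at least $\frac12$ has the factor $\gamma_i$. Consequently $B^K$ has this factor outside a component of weight at most $2^{-K}$. Since $rKk\leqslant n_0$, the pm $\mu^{n_0}$ is within

$$r\,(2^{-K}+2e^{-L^2/2})\lesssim n^{-2}$$

of some $\Gamma W$ in total variation. This proves (4).

For pm's on $\mathbb R^r$ define

$$d(A,A')\triangleq h(A\mathcal N,A'\mathcal N).$$

This distance is translation invariant and subadditive under convolution. If $A$ is on $\Lambda$, rounding to $\Lambda$ followed by $\pi$ sends $A\mathcal N$ to $\pi(A)\Gamma$. Hence (4) gives

$$h\big(\pi(A)T,\pi(A')T\big)\lesssim d(A,A')+1/n\tag{5}$$

for pm's $A,A'$ on $\Lambda$, whenever $T$ is within Hellinger distance $\tilde O(1/n)$ of a pm with the factor $\mu^{n_0}$.

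*Step 2: comparison of moments.* Consider the polynomials in $\theta\in\mathbb R^r$ modulo the monomials of degree at least 10. The sum of the absolute values of the coefficients is a submultiplicative norm on this algebra. For a signed measure $A$ define its elements

$$\hat A\triangleq\textstyle\int e^{\langle\theta,x\rangle}dA,\qquad[A]\triangleq\int(e^{\langle\theta,x\rangle}-1)\,dA.$$

The norm of $\langle\theta,x\rangle^j$ is $\lesssim|x|^j$ for $j<10$, because $r\leqslant2L$.

Let $A$ be a pm, $\nu$ a measure with $|\nu|\leqslant2$, and $a\in\mathbb R^r$. Suppose that $a$ and both supports lie within distance $\tilde O(w)$ of the origin. Then

$$d\big(A,\delta_ae(\nu)\big)\lesssim\big\|\ln\hat A-\langle\theta,a\rangle-[\nu]\big\|+w^{10}.\tag{6}$$

To see this, let $A'$ be $\delta_ae(\nu)$ conditioned on at most $L^2$ Poisson jumps. The discarded event has probability $\lesssim e^{-L^2}$. The conditioning therefore changes the law in $h$, and its transform in norm, by $\tilde O(n^{-2})$. Now $A$ and $A'$ are both supported within distance $\tilde O(w)$ of the origin.

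Translate both so that $A'$ has mean zero. This multiplies $\hat A-\hat A'$ by an element of norm $\tilde O(1)$. By Jensen's inequality, the density of $A'\mathcal N$ with respect to $\mathcal N$ is then at least $\frac12$. Bounding $h^2$ by the $\chi^2$-divergence, as in [18], gives

$$d(A,A')^2\leqslant2\iint e^{\langle x,y\rangle}\,d(A-A')(x)\,d(A-A')(y).$$

In the series for the exponential, the terms of order below 10 contribute $\lesssim\|\hat A-\hat A'\|^2$ and the others $\lesssim w^{20}$. Finally, $\ln\hat A$ and $\langle\theta,a\rangle+[\nu]$ lie in the unit ball of the algebra, where the exponential is Lipschitz. This proves (6).

*Step 3: splitting $\xi$ and rounding a mean.* Fix an integer $N$ with $n/3\leqslant N\leqslant n$. Let $\xi'$ be the restriction of $\xi$ to $w^2<|x|\leqslant w$. By (3), $|\xi'|\lesssim w^2$ and $\xi(|x|>w)\lesssim w^4$. Put

$$\eta=12(|\xi'|+w^2),\qquad\rho_0=N\eta\,\xi'.$$

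Then $\eta\lesssim w^2$ and $\int|x|^2d\rho_0\leqslant1$.

The next argument is a form of outlier removal [5]. Let $\rho_1$ maximize

$$\tfrac1r|\rho|-\ln\det\big(n^{-2}I+\textstyle\int xx^{\mathsf T}d\rho\big)$$

over $0\leqslant\rho\leqslant\rho_0$, and let $S=n^{-2}I+\int xx^{\mathsf T}d\rho_1$. Comparison with $\rho_0$ gives

$$|\rho_0-\rho_1|\leqslant r^2\ln(1+n^2)\lesssim1.$$

Differentiation with respect to the mass of an atom gives $x^{\mathsf T}S^{-1}x\leqslant1/r$ on the support of $\rho_1$.

Choose from that support a basis of its linear span. Round the coordinates of $\int x\,d\rho_1$ in this basis to the nearest integers. This yields $s_1\in\Lambda$ such that $v=s_1-\int x\,d\rho_1$ has $v^{\mathsf T}S^{-1}v\leqslant r/4$. For $u=S^{-1}v$ it follows that $|\langle u,x\rangle|\leqslant\frac12$ on the support of $\rho_1$, and $|u|\leqslant n\sqrt r/2$. The measure $\rho=(1+\langle u,x\rangle)\rho_1$ therefore satisfies

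$$\tfrac12\rho_1\leqslant\rho\leqslant\tfrac32\rho_1,\qquad\textstyle\int x\,d\rho=s_1-n^{-2}u=s_1+\tilde O(1/n).\tag{7}$$

Now write, with pm's $F,M,R$,

$$\xi=(1-p)\beta+pR,\qquad\beta=(1-q)F+qM.$$

Here $(1-p)(1-q)F$ is the restriction of $\xi$ to $|x|\leqslant w^2$, and $(1-p)qM=\rho_1/(N\eta)$. A pm with zero weight is taken to be $\delta_0$. Since $N\eta\geqslant w^{-4}$,

$$p\lesssim w^4,\qquad q\lesssim w^2.$$

*Step 4: an infinitely divisible substitute for $\beta$.* Put $U=M\bar F$ and $V=\rho\bar F/N$. By (7) and the choice of $\eta$,

$$\tfrac32q^2U\leqslant V\leqslant\tfrac32\eta qU.\tag{8}$$

The mean $m_F$ of $F$ involves only those $b_i$ with $|b_i|\leqslant w^2$, because the basis is orthogonal. Write $N(1-|V|)m_F=\sum t_ib_i$ over these $i$, and set

$$s=s_1+\textstyle\sum\lfloor t_i\rfloor b_i\in\Lambda,\qquad\nu_0=\frac1N\sum(t_i-\lfloor t_i\rfloor)\,\delta_{b_i}.$$

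Define

$$\begin{aligned}\nu_1={}&(1-2q)\big(\tfrac14F\bar F+\tfrac1{24}F^{(3)}\bar F^3\big)+qU+\tfrac{q^2}2(U\bar U-U-\bar U)\\&+\big(-V+\tfrac13\bar V+\tfrac16V^{(2)}\big)+\nu_0.\end{aligned}$$

By (8), the term $\frac13\bar V$ covers $\frac{q^2}2\bar U$, and the other negative terms use less than half of $qU$. So $\nu_1$ is a nonnegative measure on $\Lambda$, with

$$\nu_1\geqslant\tfrac18\beta\bar F,\qquad|\nu_1|\leqslant2.$$

Its support and $s/N$ lie within distance $\tilde O(w)$ of the origin. The claim is that

$$\ln\hat\beta=\langle\theta,s/N\rangle+[\nu_1]+\tilde O(w^{10}).\tag{9}$$

In its proof, $\equiv$ means equality up to $\tilde O(w^{10})$.

Let $\kappa_j$ be the $j$-th cumulant of $\langle\theta,x\rangle$ under $F$. For $2\leqslant j<10$, (3) gives $\|\kappa_j\|\lesssim\int|x|^jdF\lesssim w^{2j+2}$. Hence

$$\ln\hat F\equiv\kappa_1+\tfrac12\kappa_2+\tfrac16\kappa_3,\qquad\hat M/\hat F=\hat U\big/\widehat{F\bar F}\equiv\hat U(1-\kappa_2).$$

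Let $g=q[U]$ and $\bar g=q[\bar U]$. By (3), $q\int|y|^2dU\lesssim w^6$, and then $q\int|y|\,dU\lesssim w^4$ by the Cauchy–Schwarz inequality. Thus $\|g\|\lesssim w^4$ and $\|g+\bar g\|\lesssim w^6$. In particular, $g\kappa_2\equiv0$, $q\kappa_3\equiv0$ and $g^2\equiv-g\bar g$. It follows that

$$\hat\beta/\hat F=1-q+q\hat M/\hat F\equiv1+g-q\kappa_2,$$

and so

$$\ln\hat\beta\equiv\kappa_1+(1-2q)\big(\tfrac12\kappa_2+\tfrac16\kappa_3\big)+g+\tfrac12g\bar g.\tag{10}$$

Compare this with $[\nu_1]$ term by term. The pm's $F\bar F$ and $F^{(3)}\bar F^3$ have mean zero. Under them, $\langle\theta,x\rangle$ has second moments $2\kappa_2$ and $12\kappa_2$, and third moments $0$ and $24\kappa_3$. Therefore

$$\big[\tfrac14F\bar F+\tfrac1{24}F^{(3)}\bar F^3\big]\equiv\tfrac12\kappa_2+\tfrac16\kappa_3.$$

Next, $q^2[U\bar U-U-\bar U]=g\bar g$ exactly.

In the term with $V$ the second and third moments cancel, while $\int|y|^4dV\lesssim\eta w^8\lesssim w^{10}$ by (8). Hence

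$$\big[-V+\tfrac13\bar V+\tfrac16V^{(2)}\big]\equiv-\big\langle\theta,\textstyle\int y\,dV\big\rangle\equiv\big\langle\theta,\,|V|m_F-s_1/N\big\rangle,$$

where (7) was used. Paying for a lattice shift by such a correction follows the idea of Presman's binomial approximation [13]. Finally,

$$[\nu_0]\equiv\big\langle\theta,\,(1-|V|)m_F-(s-s_1)/N\big\rangle.$$

The last two expressions add up to $\kappa_1-\langle\theta,s/N\rangle$. So (10) implies (9).

Put $G=\delta_se(N\nu_1)$. By (6), (9) and subadditivity,

$$d(\beta^N,G)\lesssim Nw^{10}\leqslant w^4.\tag{11}$$

*Step 5: the remaining values.* Let $G_N=G\,e(NpR\bar\beta)$. This is the mixture of the pm's $G\bar\beta^jR^j$ with Poisson weights of mean $Np$. The pm $\xi^N$ is the mixture of $\beta^{N-j}R^j$ with binomial weights of parameters $N,p$.

The divergence of this binomial law from this Poisson law is at most $p^2/(1-p)$ [11, Theorem 1]. Replacing the Poisson weights by the binomial ones therefore costs $\lesssim w^4$ in $d$.

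Since $\beta\bar\beta$ has mean zero, (3) and (6) give $d(\beta\bar\beta,\delta_0)\lesssim w^6$. Passing through $\beta^N\bar\beta^j$ and using (11),

$$d(\beta^{N-j},G\bar\beta^j)\lesssim w^4+jw^6,\qquad0\leqslant j\leqslant N.$$

The binomial mean of $j^2$ is at most $Np+(Np)^2\lesssim w^{-4}$. By convexity of $d^2$,

$$d(\xi^N,G_N)\lesssim w^4=n^{-2/3}.\tag{12}$$

The jump measure of $G_N$ satisfies

$$N\nu_1+NpR\bar\beta\geqslant\tfrac N8\,\xi\bar F.$$

A Poisson variable of mean $N/8\geqslant2n_0$ falls below $n_0$ with probability exponentially small in $n$. Outside that event $\pi(G_N)$ has the factor $\mu^{n_0}$. Thus $\pi(G_N)$ can serve as $T$ in (5).

*Step 6: return to the line.* Let $N=\lfloor n/2\rfloor$, $N'=n-N$, $P=\mu^n$, and

$$Q=\pi(G_N)\,\pi(G_{N'})\in\mathcal I.$$

Replace first $\mu^N$ by $\pi(G_N)$, using (5) with $T=\mu^{N'}$. Then replace $\mu^{N'}$ by $\pi(G_{N'})$, using (5) with $T=\pi(G_N)$. By (12),

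$$h(P,Q)\lesssim n^{-2/3}.$$

In particular, $Q$ gives mass at least $\frac12$ to the support of $P$. So some $z$ has $Q(z)\geqslant1/(2|\mathrm{supp}\,P|)$. The infinitely divisible law

$$Q'=Q\,e(n^{-2}\delta_{-z}P)$$

satisfies $h(Q,Q')\leqslant\sqrt2/n$ and $P\leqslant e^{2L}Q'$. The elementary inequality

$$t\ln t-t+1\leqslant\big(2+\ln\max\{t,1\}\big)(\sqrt t-1)^2,\qquad t\geqslant0,$$

now yields

$$D(P\|Q')\leqslant(2+2L)\,h(P,Q')^2\lesssim n^{-4/3}.$$

Pinsker's inequality gives the bound on $\Delta$. $\square$

## 3 Examples

Two examples show that the powers of $n$ in Theorem 3 are optimal and that a power of $L$ is necessary. Both use the fact that a law in $\mathcal I$ with an atom has the form $\delta_se(\nu)$ with $\nu$ finite and $\nu(\{0\})=0$ [16, Theorem 27.4].

**Binomial family.** Let $P$ be binomial with parameters $n$ and $p=n^{-2/3}$. Then

$$\liminf_n\,n^{2/3}\Delta(P,\mathcal I)>0,\qquad\text{and so}\qquad\liminf_n\,n^{4/3}D(P\|\mathcal I)>0.$$

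Lower bounds of this order are classical [3]. A short proof is included for completeness.

Suppose that $\epsilon=\Delta(P,\delta_se(\nu))=o(n^{-2/3})$ along a subsequence. Comparing characteristic functions at $2\pi j$ gives $\int(1-\cos2\pi jx)\,d\nu\leqslant3\epsilon$ for all integers $j$. Averaging over $j$ gives $\nu(\mathbb R\setminus\mathbb Z)\leqslant3\epsilon$. After these jumps are deleted, the distance is at most $4\epsilon$, the measure $\nu$ is on $\mathbb Z$, and $s$ must be an integer.

Let $t=2\pi/\lceil n^{1/6}\rceil$, so that $t^4$ and $np^2t^2$ both have order $n^{-2/3}$. For $|u|\leqslant2t$ the characteristic function of $P$ is bounded away from zero. Taking logarithms,

$$isu+\textstyle\int(e^{iux}-1)\,d\nu=np(e^{iu}-1)+\tfrac12np^2u^2+o(t^4).$$

Let $\phi$ be a trigonometric polynomial with frequencies $0,\pm t,\pm2t$, bounded coefficients, and $\phi(0)=\phi(1)=0$. Taking the corresponding linear combination gives

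$$s\,\phi'(0)+\textstyle\int\phi\,d\nu=-\tfrac12np^2\phi''(0)+o(t^4).\tag{13}$$

Consider $f(x)=\cos\frac t2-\cos t(x-\frac12)$. At each integer it is either zero or at least $t^2/2$. Moreover, $f'(0)\sim-t^2/2$ and $f''(0)\sim t^2$.

For $\phi=f$ the right side of (13) is negative and of order $t^4$. Hence $s\geqslant1$, and then $\int f\,d\nu\geqslant t^2/3$. This forces $\int f^2d\nu\geqslant t^4/6$. But (13) with $\phi=f^2$ gives $\int f^2d\nu\leqslant o(t^4)$, a contradiction.

**A large range.** Let $\mu$ be uniform on $\{(2n+1)^i:0\leqslant i<6n\}$. Then

$$\Delta(\mu^n,\mathcal I)\geqslant\tfrac1{10},\qquad D(\mu^n\|\mathcal I)\geqslant\tfrac1{50}.$$

Here $L=O(n)$, so the constant of Theorem 3 must satisfy $c\geqslant4/3$.

An atomless law is at distance 1 from $\mu^n$, so let $Q=\delta_se(\nu)$ and $\epsilon=\Delta(\mu^n,Q)$. The atoms of $\mu^n$ are at most $\frac16$. If $|\nu|<1$, then $Q(s)>\frac1e$ and $\epsilon>\frac15$.

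Otherwise $Q=W e(\nu')$ with $\nu'=\nu/|\nu|$ and a pm $W$. Hence $Q\geqslant(W+W\nu')/e$. Let $E$ be the support of $\mu^n$, and let $X\sim W$ and $Y\sim\nu'$ be independent. Then

$$\Pr(X\in E,\ X+Y\in E)\geqslant1-e\epsilon.$$

A nonzero $y\in E-E$ has a unique expansion in base $2n+1$ with digits in $[-n,n]$. These digits sum to zero, so one is negative, say in position $i$. If $X$ and $X+y$ are in $E$, the $i$-th digit of $X$ is positive. This event has $\mu^n$-probability at most $\frac16$, and hence $W$-probability at most $e(\frac16+\epsilon)$. Therefore $\epsilon\geqslant\frac12(\frac1e-\frac16)>\frac1{10}$.

## 4 Discussion

In [12] the maximizers of the divergence are interpreted as the data that a model fits worst. By Proposition 1, enlarging the alphabet from two letters to four or more raises the worst misfit by less than one nat, whatever the size of the alphabet. The growth with $n$ comes from the two ends of the range, and it disappears on $\mathbb Z$. The case $m=2$ and the description of all maximizers are not treated here.

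Theorem 3 and the first example show that

$$\sup_{\mu\text{ on }\{0,\dots,m\}}D(\mu^n\|\mathcal I)=n^{-4/3+o(1)}$$

whenever $m\geqslant1$ and $\ln m\leqslant n^{o(1)}$. In this range the Binomial family already contains the sums that are worst modeled by infinitely divisible laws, up to a factor $n^{o(1)}$.

The proof of Theorem 3 uses only the additive structure of the line. It applies without change to finitely supported laws on $\mathbb R^d$, with the same $c$ for all $d$.

The total variation bound also extends to unbounded summands. Conditioning $\mu$ on $[-m,m]$ changes $\mu^n$ by at most $n\,\mu(|x|>m)$ in $\Delta$. Therefore every fixed law on $\mathbb Z$ with a finite absolute moment of some positive order satisfies

$$\Delta(\mu^n,\mathcal I)=O\big(n^{-2/3}(\ln n)^c\big).$$

No attempt was made to optimize $c$. Its least value, and the exact growth of $\ln m$ at which uniform approximation breaks down, remain open.
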